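# On the Training Complexity of Absorbing Discrete Diffusion: Bounded Dual Total Correlation Is Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Absorbing discrete diffusion generates a sequence in few steps when the data have small dual total correlation (DTC). Such guarantees take an accurate denoiser as given and leave open whether one can be learned. We introduce *Self-Anchored Denoiser Training* (SADT) and prove that it learns **every** distribution on $[K]^d$ with DTC at most $D\ge1$, to total variation error $\epsilon$, in time $(Kd)^{O(D/\epsilon^2)}$. No parametric, mixing, positivity or score-accuracy assumption is needed, and the guarantee tolerates misspecification. The exponent is optimal up to a constant factor. For small $\epsilon$ and for $s=D/\epsilon^2$ between a constant and $d$, the sample complexity and the time complexity of the problem are both $(Kd/s)^{\Theta(s)}$. The trained model generates with $O(s\ln(1+d/s))$ expected denoiser evaluations. The usual score-accuracy assumption cannot give these results: meeting it takes exponentially many samples already when $D=1$.

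## 1 Introduction

A diffusion language model is trained to recover masked tokens from visible ones. It generates by starting from a fully masked sequence and filling in several positions per network call. Its cost therefore has two parts: learning the denoiser and running it.

The second part has been studied extensively. Huang et al. [16] show that $O(d)$ evaluations of a time-invariant denoiser suffice for sequences of length $d$, at any accuracy. Chen, Cong and Li [6] obtain $O(D\epsilon^{-2}\ln d)$ evaluations for total variation (TV) error $\epsilon$, where $D$ bounds the dual total correlation of the data. The same quantity controls samplers for uniform, remasking and Gaussian diffusion [8, 9]. All these results assume an exact or accurate denoiser. Guarantees for learning one either scale with the size of the support or require additional structure, such as hidden trees or mixing [25, 28]. To our knowledge, not even a sample bound polynomial in $d$ was known under bounded DTC alone.

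In this paper we show that DTC also determines the worst-case cost of training. We prove that a distribution of small DTC is close to a mixture of squared low-degree perturbations of product distributions, which we call *anchors*. Given the anchors, minimizing the denoising loss is a convex problem. The anchors can in turn be read off the model's own predictions while it generates. SADT alternates these two steps as the sequence length grows. Our contributions are the following.

- **Training.** SADT reaches TV error $\epsilon$ in time $(Kd)^{O(D/\epsilon^2)}$, where $K$ is the vocabulary size (Theorem 4.4). For fixed $K$ and $\epsilon$, this is polynomial when $D=O(1)$, quasi-polynomial when $D=\operatorname{polylog}d$, and $2^{o(d)}$ whenever $D=o(d)$.
- **Optimality.** We prove a matching sample lower bound that holds for learners of unlimited running time (Theorem 4.5).
- **Inference.** The standard score-accuracy assumption is unattainable on this class with subexponentially many samples (Proposition 5.1). We replace it with a Hellinger condition that SADT does meet, and obtain an end-to-end guarantee with $O(D\epsilon^{-2}\ln d)$ evaluations (Corollary 5.3).

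**Comparison with related work.** Austin [1] showed that distributions of small DTC are near mixtures of products in normalized transportation distance, which is much weaker than TV. For uniform distributions on subsets of the cube, small DTC means near-equality in the edge-isoperimetric inequality. Keller and Lifshitz [19] approximate such sets by a union of subcubes whose number is doubly exponential in $D/\epsilon$.

A mixture of $k$ products has DTC at most $\ln k$, and algorithms for this special case appear in [7, 11]. Our class is far larger: constant DTC can require $e^{\Omega(\sqrt d)}$ product components (Proposition 3.1).

Several ingredients have precedents.

- Low-degree approximation as a learning tool is due to Linial, Mansour and Nisan [22].
- Sums of squares are established density models [24], recently applied to Gaussian mixtures [30].
- Greedy likelihood maximization appears in [21], and the Hellinger analysis of maximum likelihood over convex classes in [3, 27].
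- Gatmiry, Kelner and Lee [12] use a learned Gaussian denoiser to produce warm starts for the next noise level.
- Maintaining a list of candidates while adding coordinates follows Goldreich and Levin [13] and Bakshi et al. [2].

## 2 Preliminaries

**Distributions and distances.** The target $q_*$ is a distribution on $[K]^d$, with $K,d\ge2$. The mask is a separate symbol. We write $u$ for the uniform distribution and $p_i(\cdot\mid x_S)$ for the law of token $i$ given the tokens in $S$. The affinity and the Hellinger distance are
$$\rho(p,q)=\langle\sqrt p,\sqrt q\rangle,\qquad h(p,q)=\|\sqrt p-\sqrt q\|_2 .$$
We use the standard relations $h^2=2-2\rho$, $\mathrm{TV}\le h$, $h^2\le\mathrm{KL}$ and $\rho^2\ge e^{-\mathrm{KL}}$. The function $h^2$ is jointly convex, and marginalization does not decrease $\rho$.

**Denoisers and the training loss.** A denoiser $\mu$ maps a partial sequence $x_S$ to distributions $\mu_i(\cdot\mid x_S)$ for all $i\notin S$. For a uniformly random permutation $\sigma$, put $S_m=\{\sigma(1),\dots,\sigma(m)\}$. The denoising loss is
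$$\mathcal L(\mu;x)=-\mathbb E_\sigma\sum_{m=0}^{d-1}\ln\mu_{\sigma(m+1)}(x_{\sigma(m+1)}\mid x_{S_m}).$$
The *excess loss* $\mathbb E_{q_*}\mathcal L(\mu;X)-H(q_*)$ is the score entropy integrated over all times [23]. If $\mu$ consists of the conditionals of a joint distribution $q$, then $\mathcal L(\mu;x)=-\ln q(x)$. Our denoisers have this form.

**Dual total correlation.** For $X\sim p$, the dual total correlation [15] is
$$\mathrm{DTC}(p)=H(X)-\sum_{i=1}^dH(X_i\mid X_{-i}).$$
Let $g(m)$ be the average of $H(X_i\mid X_S)$ over $|S|=m$ and $i\notin S$. This function is nonincreasing. As in [6, 20], the chain rule in a random order gives
$$\mathrm{DTC}(p)=\sum_{m=0}^{d-1}\big(g(m)-g(d-1)\big)=\sum_{j=1}^{d-1}j\,\big(g(j-1)-g(j)\big).\tag{1}$$

**General assumptions.** The learner receives independent samples from $q_*$. Running time counts arithmetic operations on reals, including square roots and comparisons, and draws from explicit finite distributions. The only assumption on the data is the following.

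> **[D] Bounded dependence.** $\mathrm{DTC}(q_*)\le D$, where $D\ge1$.

Throughout, $\epsilon\in(0,1)$ and $s=D/\epsilon^2$.

## 3 The Structure of Distributions with Small DTC

This section identifies a model class that approximates every distribution of small DTC. Proofs are in Appendix A.

**Mixtures of products are not enough.** Many weak correlations can have small DTC and still be expensive to explain with a latent label.

**Proposition 3.1.** *For $d=2n\ge128$, there is a distribution $p$ on $\{\pm1\}^d$ with $\mathrm{DTC}(p)\le64$ such that every mixture of products within TV distance $1/2$ of $p$ has at least $e^{\sqrt n/4}/6$ components.*

**A dimension-free decomposition.** We therefore allow the components to keep some dependence. For a distribution $r$ and a product $\nu=\bigotimes_i\nu_i$, define
$$F(r\|\nu)=\sum_i\mathbb E_{X\sim r}\,\mathrm{KL}\big(r_i(\cdot\mid X_{-i})\,\|\,\nu_i\big).$$
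Expanding the definitions gives $F(r\|\nu)=\mathrm{KL}(r\|\nu)+\mathrm{DTC}(r)\ge\mathrm{KL}(r\|\nu)$.

**Theorem 3.2 (Decomposition).** *Let $X\sim p$. There are a finite-valued random variable $Z$ and products $\nu^z$ such that, with $p_z$ the law of $X$ given $Z=z$,*
$$I(X;Z)\le2\,\mathrm{DTC}(p),\qquad \mathbb E\,F(p_Z\|\nu^Z)\le4\,\mathrm{DTC}(p).$$

To construct $Z$, we split the sequence into two halves and resample each half given the other. The two bounds will show that a typical $\nu^z$ has noticeable affinity with $p$. The second also shows that $\sqrt{p_z}$ is nearly of low degree, in the following sense.

**Degree relative to an anchor.** Given a product $\nu$, extend each $b_{i,0}=\sqrt{\nu_i}$ to an orthonormal basis $b_{i,0},\dots,b_{i,K-1}$ of $\mathbb R^K$. The tensors $b_\gamma=\bigotimes_ib_{i,\gamma_i}$ form an orthonormal basis of $\mathbb R^{[K]^d}$. The degree $|\gamma|$ is the number of nonzero indices. Let $V_t(\nu)$ be the span of the $b_\gamma$ with $|\gamma|\le t$. Its dimension is
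$$v_t=\sum_{j\le t}\binom dj(K-1)^j\le(Kd)^t .$$
Define the mean degree of a distribution $r$, and a discrepancy between products, by
$$\mathcal E_\nu(r)=\sum_\gamma|\gamma|\,\langle\sqrt r,b_\gamma\rangle^2,\qquad \Delta(\nu,\pi)=\sum_i\big(1-\rho(\nu_i,\pi_i)^2\big).$$
Since $1-x\le-\ln x$, we have $\Delta(\nu,\pi)\le-2\ln\rho(\nu,\pi)$. Note also that the entrywise square $\psi^2$ of a unit vector is a distribution.

**Lemma 3.3.** *Let $\nu,\pi$ be products, $r$ a distribution and $t\ge1$ an integer.*

1. $\mathcal E_\nu(r)\le2F(r\|\pi)+2\Delta(\nu,\pi)$.
2. *Some unit $\psi\in V_t(\nu)$ satisfies $h^2(r,\psi^2)\le2\mathcal E_\nu(r)/t$.*
3. *Some unit $\psi\in V_t(\nu)$ satisfies $h^2(\pi,\psi^2)\le2^{1-t}e^{\Delta(\nu,\pi)}$.*

So the products $\nu^z$ need only be located roughly. An error in an anchor can be paid for with a proportional increase in degree.

## 4 Self-Anchored Training in Absorbing Discrete Diffusion

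We first explain how to fit a model to given anchors, and then how to obtain the anchors. The proofs are in Appendix B, except for the lower bound, which is in Appendix C.

**Fitting with given anchors.** For a list $\mathcal A$ of products, let
$$\mathcal C(\mathcal A)=\operatorname{conv}\Big(\{u\}\cup\{\psi^2:\ \psi\in V_t(\nu),\ \|\psi\|_2=1,\ \nu\in\mathcal A\}\Big).$$
Its linear span has dimension at most $1+|\mathcal A|v_t^2$. Its members have explicit denoisers: for $\psi=\sum_\gamma c_\gamma b_\gamma$, the marginal of $\psi^2$ at $x_S$ is
$$\sum_{\gamma,\gamma'}c_\gamma c_{\gamma'}\prod_{i\in S}b_{i,\gamma_i}(x_i)\,b_{i,\gamma_i'}(x_i)\prod_{i\notin S}\mathbf 1[\gamma_i=\gamma_i'].\tag{2}$$

Let $\widehat{\mathbb E}$ denote the average over $n$ samples from a distribution $p$, and let $\alpha\in(0,1)$. The following routine greedily decreases the empirical denoising loss.

> **Fit$(\mathcal A)$.** Start from $q=u$. While some generator $q'$ of $\mathcal C(\mathcal A)$ has $\widehat{\mathbb E}[q'/q]>1+\alpha$, replace $q$ by $(1-\lambda)q+\lambda q'$, where $\lambda=\alpha/(8n)$. Return $q$.

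Call the sample *representative* if, for every $f$ in the span of $\mathcal C(\mathcal A)$, the empirical and true probabilities of $\{f>0\}$ differ by at most $\alpha$.

**Lemma 4.1.** *Fit runs in time polynomial in $n,d,K,v_t,|\mathcal A|,1/\alpha$ and returns a distribution $\hat q$ of full support. If the sample is representative, then for all $q\in\mathcal C(\mathcal A)$ and $c>0$,*
$$p\{q>c\,\hat q\}\le2/c+\alpha,\tag{3}$$
$$h(p,\hat q)\le6\,h(p,q)+\sqrt{6\alpha}.\tag{4}$$

**Anchors from the model's own predictions.** Generate $y\sim q$ one token at a time, and record the predictions made along the way:
$$\nu[q,y]=\bigotimes_iq_i(\cdot\mid y_{<i}).$$

**Lemma 4.2.** *Let $q$ have full support, let $\pi$ be a product, and suppose $\rho(q,\pi)\ge b$. Then $\rho(\nu[q,y],\pi)\ge b/2$ with probability at least $b^2/4$ over $y\sim q$.*

**The algorithm.** Given an integer $L\ge12$ and $\delta\in(0,1/3]$, set
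$$t=20L,\qquad \alpha=\frac{e^{-2L}}{32},\qquad M=\Big\lceil2^{14}e^{6L}\Big(L+\ln\frac{2d}\delta\Big)\Big\rceil,\qquad n=\Big\lceil\frac{C_0}{\alpha^2}\Big(1+Mv_t^2+\ln\frac{2d}\delta\Big)\Big\rceil,$$
where $C_0$ is the constant in Lemma E.3.

> **Algorithm 1: Self-Anchored Denoiser Training (SADT)**
>
> 1. Let $\mathcal A_1=\{\mathrm{Unif}[K]\}$.
> 2. For $m=1,\dots,d$:
>    - Draw $n$ fresh samples from $q_*$ and keep their first $m$ tokens.
>    - Compute $\hat q^{(m)}=\mathrm{Fit}(\mathcal A_m)$, a distribution on $[K]^m$.
>    - If $m<d$, generate $M$ independent sequences $y\sim\hat q^{(m)}$, and let $\mathcal A_{m+1}$ consist of the products $\nu[\hat q^{(m)},y]\otimes\mathrm{Unif}[K]$.
> 3. Return $\hat q=\hat q^{(d)}$ and its denoiser.

Let $\mathcal G$ be the event that all $d$ batches are representative. Each batch is independent of its anchor list, so Lemma E.3 gives $\mathbb P(\mathcal G)\ge1-\delta/2$.

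**Lemma 4.3 (Anchors do not drift).** *Let $q_*$ be arbitrary. Fix a product $\pi$ with $a=\rho(q_*,\pi)\ge e^{-L}$. The probability that $\mathcal G$ holds and no $\nu\in\mathcal A_d$ satisfies*
$$\Delta(\nu,\pi)\le6\ln(1/a)+11$$
*is at most $\delta e^{-L}/2$.*

Errors do not accumulate over the $d$ stages. By (3), once the class can express $\pi$, the fitted model has affinity $\Omega(a^3)$ with it. Lemma 4.2 then resets the anchor error to a value that depends only on $a$.

**Theoretical results.** Combining this with Theorem 3.2 gives our main result.

**Theorem 4.4 (Training).** *For every $q_*$, with probability at least $1-\delta$, Algorithm 1 returns $\hat q$ with*
$$h(q_*,\hat q)\le30\min_p\left\{h(q_*,p)+\sqrt{\frac{1+\mathrm{DTC}(p)}L}\right\},$$
*where $p$ ranges over all distributions on $[K]^d$. The number of samples, the training time and the time per denoiser evaluation are at most $(Kd)^{O(L)}\ln^{O(1)}(1/\delta)$.*

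*In particular, under [D], the choice $L=\lceil1800s\rceil$ gives $\mathrm{TV}(q_*,\hat q)\le h(q_*,\hat q)\le\epsilon$. If $s\le d$, the three costs are then at most*
$$(Kd/s)^{O(s)}\ln^{O(1)}(1/\delta).$$

Neither $D$ nor $\epsilon^{-2}$ can be removed from the exponent.

**Theorem 4.5 (Lower bound).** *Let $\epsilon\le1/40$ and $2400\le s\le d$. Suppose that, for every $q_*$ satisfying [D], a learner outputs a distribution within TV distance $\epsilon$ of $q_*$ with probability at least $2/3$. Then it uses at least*
$$(Kd/s)^{\lfloor s/2400\rfloor}$$
*samples.*

Theorem 4.5 applies to any architecture and sampler: take the learner's output to be the law of a generated sequence given the trained model. Table 1 places the two theorems among earlier results.

**Table 1.** Guarantees for TV error $\epsilon$.

| Result | Data | Training | Denoiser evaluations |
|---|---|---|---|
| Huang et al. [16] | no structural assumption | accurate score assumed | $O(d)$ |
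| Chen, Cong, Li [6] | $\mathrm{DTC}\le D$ | accurate denoiser assumed | $O(s\ln d)$ |
| Wu, Cai [28] | mixtures of hidden Markov trees | polynomial samples, exact risk minimizer | depends on the schedule |
| Chen, Moitra [7] | mixtures of $k$ binary products | time $O_k((d/\epsilon)^{O(k^2)})$ | not applicable |
| **This paper** | $\mathrm{DTC}\le D$ | time and samples $(Kd/s)^{\Theta(s)}$ | $O(s\ln(1+d/s))$ |

## 5 Parallel Inference for SADT

Since $\hat q$ is a joint distribution, the imputation sampler of [16] draws from it exactly in $d$ evaluations. This section shows that far fewer evaluations suffice.

**Score accuracy is unattainable.** For time-invariant denoisers, and up to truncating the time horizon, the score assumption used in [16] asks for excess loss at most $\epsilon^2$. No efficient training procedure can supply this under [D].

**Proposition 5.1.** *For large $d$, there is a random target with $\mathrm{DTC}(q_*)\le1$ on which every denoiser learned from at most $2^{d/2}/20$ samples has excess loss at least $1/10$, with probability $1-o(1)$.*

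The reason is that the loss is sensitive to rare events that barely affect generation. The proof is in Appendix C.

**Hellinger accuracy is sufficient.** We use batches that grow geometrically, as in [6], with random sizes, as in Zhao and Cai [29]. The randomness prevents the sampler from relying too heavily on any single mask level.

> **Algorithm 2: Parallel unmasking** (model $q$, integer $B\ge2$)
>
> 1. Draw a uniform permutation $\sigma$. Put each $r\in\{0,\dots,d-1\}$ in a set $R$ independently with probability $B/(r+B)$.
> 2. For each pair of consecutive elements $r<r'$ of $R\cup\{d\}$, in increasing order, evaluate the denoiser at $y_{S_r}$. Draw $y_i\sim q_i(\cdot\mid y_{S_r})$ independently for $i\in S_{r'}\setminus S_r$.
> 3. Return $y$.

**Theorem 5.2.** *Let $q$ have full support. Algorithm 2 makes at most $1+B\ln(1+d/B)$ evaluations in expectation. For every distribution $p$, its output law $q^{\rm out}$ satisfies*
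$$h(p,q^{\rm out})\le24\,h(p,q)+4\sqrt{\mathrm{DTC}(p)/(B-1)}.$$

The proof is in Appendix D. Applying Theorem 4.4 at accuracy $\epsilon/48$, and Theorem 5.2 with $p=q_*$ and $B=1+\lceil64s\rceil$, gives the end-to-end statement.

**Corollary 5.3.** *Assume [D] and $s\le d$. After training for time $(Kd/s)^{O(s)}\ln^{O(1)}(1/\delta)$, with probability at least $1-\delta$ the model generates within TV distance $\epsilon$ of $q_*$, using $O(s\ln(1+d/s))$ expected evaluations.*

## 6 Conclusion

Bounded dual total correlation, known to make parallel inference fast, also makes training possible in polynomial time. The optimal cost is $(Kd/s)^{\Theta(s)}$ with $s=D/\epsilon^2$. It is attained by minimizing the ordinary denoising loss over a model class built from the model's own generations.

The constants in the exponent are large, and the model is not a transformer. Data with dependence between all neighboring tokens typically have DTC linear in $d$, where Theorem 4.5 shows that further assumptions are necessary. Dependence inside known blocks of $b$ tokens is already covered, by treating each block as one token from a vocabulary of size $K^b$. Overlapping local dependence is a natural next case.

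## Appendix A. Structural Results

### A.1 The Proof of Proposition 3.1

Let the $n$ pairs $(X_{2j-1},X_{2j})$ be independent, each with law $(1+\theta xx')/4$, where $\theta=8/\sqrt n$. The DTC is the sum of the mutual informations of the pairs. Since $\mathrm{KL}\le\chi^2$, it is at most $n\theta^2=64$.

Put $Q(x)=\sum_jx_{2j-1}x_{2j}$. Under $p$ it has mean $8\sqrt n$ and variance at most $n$, so $p\{Q\ge4\sqrt n\}\ge15/16$. Consider a mixture of $k$ products, and a component with mean vector $w$.

- If $\|w\|^2\le4\sqrt n$, then under this component $Q$ has mean at most $2\sqrt n$ and variance at most $n$. So $\{Q\ge4\sqrt n\}$ has probability at most $1/4$.
- Otherwise, let $H_w=\{x:\langle w,x\rangle>\|w\|^2/2\}$. By Hoeffding's inequality [14], the component gives $H_w^c$ probability at most $e^{-\|w\|^2/8}\le1/4$. The same inequality applied to the pairs gives $p(H_w)\le e^{-\|w\|^2/16}\le e^{-\sqrt n/4}$.

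Remove all these halfspaces from $\{Q\ge4\sqrt n\}$. The remaining event has mixture probability at most $1/4$ and $p$-probability at least $15/16-ke^{-\sqrt n/4}$. TV distance at most $1/2$ forces $k\ge\frac3{16}e^{\sqrt n/4}$. ∎

### A.2 The Proof of Theorem 3.2

Write $D_p=\mathrm{DTC}(p)$ and $\eta_i=H(X_i\mid X_{-i})$. For a partition $[d]=S\sqcup T$, let
$$\Gamma(S,T)=\sum_{i\in T}\big(H(X_i\mid X_S)-\eta_i\big).$$
By (1) and monotonicity, $(m+1)(g(m)-g(d-1))\le D_p$. So for a uniform $S$ of size $m\in\{\lfloor d/2\rfloor,\lceil d/2\rceil\}$,
$$\mathbb E\,\Gamma(S,T)=(d-m)\big(g(m)-g(d-1)\big)\le D_p.$$
We can therefore fix a partition with $\Gamma(S,T)+\Gamma(T,S)\le2D_p$. The chain rule gives
$$H(X_S\mid X_T)\ge\sum_{i\in S}\eta_i,\qquad H(X_T\mid X_S)\ge\sum_{i\in T}\eta_i.\tag{5}$$

Given $X$, independently draw $Y_S$ from the law of the $S$-block given $X_T$, and $Y_T$ from the law of the $T$-block given $X_S$. Both $(Y_S,X_T)$ and $(X_S,Y_T)$ have law $p$. Set $Z=(Y_S,Y_T)$ and
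$$\nu_i^Z=p_i(\cdot\mid Y_S)\quad(i\in T),\qquad \nu_i^Z=p_i(\cdot\mid Y_T)\quad(i\in S).$$

*The first bound.* Conditional independence gives
$$I(X;Z)\le I(X;Y_S)+I(X;Y_T)=2I(X_S;X_T).$$
By (5), $I(X_S;X_T)=H(X)-H(X_S\mid X_T)-H(X_T\mid X_S)\le D_p$.

*The second bound.* By definition,
$$\mathbb E\,F(p_Z\|\nu^Z)=\sum_i\Big(\mathbb E[-\ln\nu_i^Z(X_i)]-\eta_i+I(X_i;Z\mid X_{-i})\Big).\tag{6}$$
Let $i\in T$. Since $(Y_S,X_T)\sim p$, we have $\mathbb E[-\ln\nu_i^Z(X_i)]=H(X_i\mid X_S)$. Given $X_S$, the variable $Y_T$ is independent of $(X_T,Y_S)$. Hence
$$\begin{aligned}I(X_i;Z\mid X_{-i})&=H(Y_S\mid X_{-i})-H(Y_S\mid X_T)\\&\le H(Y_S\mid X_{T\setminus i})-H(Y_S\mid X_T)\\&=I(X_i;X_S\mid X_{T\setminus i})=H(X_i\mid X_{T\setminus i})-\eta_i.\end{aligned}$$
By the chain rule and (5),
$$\sum_{i\in T}H(X_i\mid X_{T\setminus i})\le H(X_T)\le H(X)-\sum_{i\in S}\eta_i.$$
So the indices in $T$ contribute at most $\Gamma(S,T)+D_p$ to (6). By symmetry, those in $S$ contribute at most $\Gamma(T,S)+D_p$. The total is at most $4D_p$. ∎

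### A.3 The Proof of Lemma 3.3

Let $P_i^\nu$ project the $i$-th tensor factor onto $\sqrt{\nu_i}$. Then $\mathcal E_\nu(r)=\sum_i\|(I-P_i^\nu)\sqrt r\|^2$.

*Part 1.* We have
$$\|(I-P_i^\pi)\sqrt r\|^2=\mathbb E_r\big[1-\rho(r_i(\cdot\mid X_{-i}),\pi_i)^2\big]\le\mathbb E_r\,\mathrm{KL}\big(r_i(\cdot\mid X_{-i})\,\|\,\pi_i\big).$$
The operator $P_i^\nu-P_i^\pi$ has norm $\sqrt{1-\rho(\nu_i,\pi_i)^2}$, the sine of the angle between the two unit vectors. Apply the triangle inequality and $(x+y)^2\le2x^2+2y^2$, and sum over $i$.

*Parts 2 and 3.* Let $\tau=\sum_{|\gamma|>t}\langle\sqrt r,b_\gamma\rangle^2$. Let $\psi$ be the normalized projection of $\sqrt r$ on $V_t(\nu)$, or any unit vector of that space if the projection vanishes. Then
$$\rho(r,\psi^2)\ge\langle\sqrt r,\psi\rangle=\sqrt{1-\tau}\ge1-\tau,$$
so $h^2(r,\psi^2)\le2\tau$. Markov's inequality gives $\tau\le\mathcal E_\nu(r)/t$. When $r=\pi$, the coefficients factorize, and
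$$2^t\tau\le\sum_\gamma2^{|\gamma|}\langle\sqrt\pi,b_\gamma\rangle^2=\prod_i\big(2-\rho(\nu_i,\pi_i)^2\big)\le e^{\Delta(\nu,\pi)}.\qquad∎$$

## Appendix B. Self-Anchored Training Analysis

### B.1 The Proof of Lemma 4.1

*Running time.* The weight of $u$ stays positive, so every iterate has full support. For an anchor $\nu$, let $b(x)=(b_\gamma(x))_{|\gamma|\le t}$ and $G_\nu=\widehat{\mathbb E}[bb^\top/q]$. If $\psi$ has unit coefficient vector $w$, then $\widehat{\mathbb E}[\psi^2/q]=w^\top G_\nu w$. Symmetric Gaussian elimination on $(1+\alpha)I-G_\nu$ either certifies that it is positive semidefinite or finds a violating $w$, in $O(v_t^3)$ operations. The generator $u$ is checked directly.

Consider one update. Scale the $n$ sample values of $q'/q$ down to numbers $r_j\ge0$ with mean exactly $1+\alpha$. Then $\frac1n\sum_j(r_j-1)^2\le\frac1n\sum_jr_j^2\le4n$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the update increases $\widehat{\mathbb E}\ln q$ by at least
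$$\frac1n\sum_j\ln\big(1+\lambda(r_j-1)\big)\ge\lambda\alpha-4n\lambda^2=\frac{\alpha^2}{16n}.$$
This objective starts at no less than $-d\ln K$ and is never positive. So there are at most $16nd\ln K/\alpha^2$ updates.

*Proof of (3).* At termination, linearity gives $\widehat{\mathbb E}[q/\hat q]\le1+\alpha$ for all $q\in\mathcal C(\mathcal A)$. Apply Markov's inequality to the empirical distribution, and then representativeness to $q-c\hat q$.

*Proof of (4).* Let $\phi=(q-\hat q)/(q+\hat q)\in[-1,1]$. The map $x\mapsto(x-1)/(x+1)$ is concave and increasing, so $\widehat{\mathbb E}\phi\le\alpha$. Each set $\{\phi>c\}$ equals $\{(1-c)q-(1+c)\hat q>0\}$. Integrating representativeness over $c\in[-1,1]$ gives $\mathbb E_p\phi\le3\alpha$.

Put $\bar q=(q+\hat q)/2$, $\kappa^2=\mathbb E_{\bar q}\phi^2$ and $h_1=h(p,q)$. Since $q=\bar q(1+\phi)$ and $\mathbb E_{\bar q}\phi=0$, we have $\mathbb E_q\phi=\kappa^2$ and $\mathbb E_q\phi^2\le2\kappa^2$. Now use
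$$q-p=2\sqrt q\,(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2$$
and Cauchy–Schwarz to get $\kappa^2\le3\alpha+2\sqrt2\,\kappa h_1+h_1^2$. Hence $\kappa\le(\sqrt2+\sqrt3)h_1+\sqrt{3\alpha}$. Finally,
$$h^2(q,\hat q)=2\,\mathbb E_{\bar q}\big[1-\sqrt{1-\phi^2}\big]\le2\kappa^2.$$
The triangle inequality gives $h(p,\hat q)\le(3+\sqrt6)h_1+\sqrt{6\alpha}$. ∎

### B.2 The Proof of Lemma 4.2

Apply Lemma E.1 with $P=\pi$ and $Q=q$. Because $\pi$ is a product, $\Pi(y)=\rho(\nu[q,y],\pi)$. Let $E=\{y:\rho(\nu[q,y],\pi)\ge b/2\}$. Then
$$\sum_{y\notin E}\sqrt{\pi(y)q(y)}=\mathbb E_G[\Pi\,\mathbf 1_{E^c}]\le b/2.$$
By Cauchy–Schwarz, $\sqrt{q(E)}\ge\sum_{y\in E}\sqrt{\pi(y)q(y)}\ge b/2$. ∎

### B.3 The Proof of Lemma 4.3

Let $\mathcal I_m$ be the event that some $\nu\in\mathcal A_m$ has $\Delta(\nu,\pi_{\le m})\le6\ln(1/a)+11$. The event $\mathcal I_1$ always holds. Fix $m<d$ and condition on the execution through the fit at stage $m$. Suppose that $\mathcal I_m$ holds and that this stage's batch is representative.

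Write $p,\pi',\hat q$ for $(q_*)_{\le m},\pi_{\le m},\hat q^{(m)}$. Then $\rho(p,\pi')\ge a$. By Lemma 3.3(3), some $q\in\mathcal C(\mathcal A_m)$ has
$$h^2(\pi',q)\le2^{1-20L}e^{11}a^{-6}\le(a^3/64)^2.$$
The last step uses $a\ge e^{-L}$ and $20L\ln2\ge12L+11+13\ln2$, which holds for $L\ge12$. In particular, $\rho(p,q)\ge a-h(\pi',q)\ge3a/4$.

Let $E=\{q>64a^{-2}\hat q\}$. By (3), $p(E)\le a^2/32+\alpha\le a^2/16$. Cauchy–Schwarz on $E$ and on its complement gives
$$3a/4\le\rho(p,q)\le\sqrt{p(E)}+\sqrt{q(E^c)},$$
so $q(E^c)\ge a^2/4$. On $E^c$ we have $\sqrt{q\hat q}\ge aq/8$. Thus $\rho(q,\hat q)\ge a^3/32$, and $\rho(\pi',\hat q)\ge a^3/64$.

By Lemma 4.2, each generated $y$ has $\rho(\nu[\hat q,y],\pi')\ge a^3/128$ with probability at least $2^{-14}a^6$. For such $y$,
$$\Delta(\nu[\hat q,y],\pi')\le6\ln(1/a)+14\ln2\le6\ln(1/a)+10.$$
Appending one coordinate adds at most $1$ to $\Delta$. So $\mathcal I_{m+1}$ fails with conditional probability at most $\exp(-2^{-14}e^{-6L}M)\le\delta e^{-L}/(2d)$. Sum over the first stage at which the invariant fails. ∎

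### B.4 The Proof of Theorem 4.4

Fix a minimizing $p$, which exists by compactness. Put $h_0=h(q_*,p)$ and $D_p=\mathrm{DTC}(p)$. Apply Theorem 3.2 to $p$, let $w_z=\mathbb P(Z=z)$, and define
$$F_z=F(p_z\|\nu^z),\qquad \ell_z=\mathrm{KL}(p_z\|p)+F_z+\ln8 .$$
Then $\sum_zw_zF_z\le4D_p$ and $\sum_zw_z\ell_z\le6D_p+3$.

**Step 1: most $\nu^z$ have noticeable affinity with $q_*$.** Let $E=\{q_*<p/4\}$. On $E$ we have $(\sqrt p-\sqrt{q_*})^2\ge p/4$, so $p(E)\le4h_0^2$. Call $z$ *visible* if $p_z(E)\le1/2$. The other values of $z$ have total weight at most $8h_0^2$.

For visible $z$, let $r=p_z(\cdot\mid E^c)$. For any distribution $\mu$, splitting the divergence over $E$ and $E^c$ gives
$$\mathrm{KL}(p_z\|\mu)\ge p_z(E^c)\,\mathrm{KL}(r\|\mu)-\ln2\ge\tfrac12\mathrm{KL}(r\|\mu)-\ln2.$$
By Jensen's inequality and $\mathrm{KL}(p_z\|\nu^z)\le F_z$,
$$\rho(q_*,\nu^z)\ge\tfrac12\,\mathbb E_r\frac{\sqrt{p\,\nu^z}}r\ge\tfrac12\exp\Big(-\tfrac12\mathrm{KL}(r\|p)-\tfrac12\mathrm{KL}(r\|\nu^z)\Big)\ge e^{-\ell_z}.$$

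**Step 2: most $\nu^z$ are near an anchor.** Call $z$ *covered* if some $\nu\in\mathcal A_d$ has $\Delta(\nu,\nu^z)\le6\ell_z+11$. Let $U$ be the total weight of the uncovered visible $z$ with $\ell_z\le L$. By Step 1 and Lemma 4.3, $\mathbb E[U\mathbf 1_{\mathcal G}]\le\delta e^{-L}/2$. So with probability at least $1-\delta$, the event $\mathcal G$ holds and $U\le e^{-L}$. We work on this event. The total uncovered weight is at most
$$8h_0^2+(6D_p+3)/L+e^{-L}.$$

**Step 3: the class approximates $p$.** For covered $z$, parts 1 and 2 of Lemma 3.3 give $q_z\in\mathcal C(\mathcal A_d)$ with
$$h^2(p_z,q_z)\le\frac{2F_z+12\ell_z+22}{10L}.$$
For uncovered $z$, take $q_z=u$ and use $h^2\le2$. The mixture $q=\sum_zw_zq_z$ lies in $\mathcal C(\mathcal A_d)$. By joint convexity,
$$h^2(p,q)\le\frac{80D_p+58}{10L}+16h_0^2+\frac{12D_p+6}L+2e^{-L}\le16h_0^2+\frac{20(D_p+1)}L.$$

**Step 4: the fit competes with $q$.** By (4) and $\sqrt{6\alpha}\le L^{-1/2}$,
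$$h(q_*,\hat q)\le6\Big(5h_0+\sqrt{20(D_p+1)/L}\Big)+L^{-1/2}\le30\Big(h_0+\sqrt{(D_p+1)/L}\Big).$$
Under [D], comparing with $p=q_*$ bounds this by $30\sqrt{2D/L}$, which is at most $\epsilon$ for $L\ge1800s$.

**Complexity.** By Lemma 4.1 and (2), all costs are polynomial in $d$, $K$, $e^L$, $v_t$ and $\ln(1/\delta)$. This gives the first cost bound. Now let $s\le d$ and $L=O(s)$, and put $x=s/(Kd)\le1/2$. Then
$$v_t\,x^t\le\big(1+(K-1)x\big)^d\le e^s.$$
So $v_t$, $e^L$ and $Kd=s/x$ are all at most $(1/x)^{O(s)}$. ∎

## Appendix C. Lower Bounds

### C.1 The Proof of Theorem 4.5

**The family.** Let $K'$ be the largest power of two not exceeding $K$, so that $K'-1\ge K/3$. Identify $K'$ of the tokens with a vector space over $\mathbb F_2$. In this proof, $u$ is uniform on sequences of these tokens. Write $x=(y,x_d)$, and let $\mathbb E_y$ be the uniform average over $y$.

Put $r=\lfloor s/2400\rfloor\ge1$. Let $\chi_1,\dots,\chi_J$ be the characters of $y$ that depend on exactly $r$ tokens. They are orthonormal and $\pm1$-valued, and
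$$J=\binom{d-1}r(K'-1)^r\ge\Big(\frac{Kd}{6r}\Big)^r\ge\Big(\frac{400Kd}s\Big)^r\ge800.$$
Fix a nonconstant character $\omega$ of the last token, and let $\theta=20\epsilon\le1/2$. For a standard Gaussian $\xi\in\mathbb R^J$, define
$$f_\xi=J^{-1/2}\sum_j\xi_j\chi_j,\qquad p_\xi(x)=u(x)\big(1+\theta\,\omega(x_d)\sin f_\xi(y)\big).$$
This is a distribution because $\omega$ has mean zero. Orthonormality gives
$$\mathbb E_y|f_\xi-f_{\xi'}|\le\|\xi-\xi'\|/\sqrt J.\tag{7}$$

Call $\xi$ *typical* if $\|\xi\|^2\le2J$ and $\mathbb E_y\sin^2f_\xi\ge0.3$. The first condition fails with probability at most $2/J$, by Chebyshev's inequality. Each $f_\xi(y)$ is standard Gaussian, so $\mathbb E_y\sin^2f_\xi$ has mean $(1-e^{-2})/2>0.43$. By (7) it is $J^{-1/2}$-Lipschitz in $\xi$. Lemma E.4 shows that the second condition fails with probability at most $e^{-0.008J}$. Thus $\xi$ is typical with probability at least $3/4$.

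**Typical targets satisfy [D].** Let $\varphi=p_\xi/u\ge1/2$. Let $\mathbb E_i$ and $\operatorname{Var}_i$ denote the mean and variance over a uniform $i$-th token. Using $\mathrm{KL}\le\chi^2$ and the fact that sine is $1$-Lipschitz,
$$\mathrm{DTC}(p_\xi)\le F(p_\xi\|u)\le\sum_i\mathbb E_u\frac{\operatorname{Var}_i\varphi}{\mathbb E_i\varphi}\le2\theta^2\Big(1+\sum_{i<d}\mathbb E_u\operatorname{Var}_if_\xi\Big)=2\theta^2\Big(1+\frac{r\|\xi\|^2}J\Big).$$
For typical $\xi$, this is at most $6\theta^2r=2400\epsilon^2r\le D$.

**Success forces a correlation.** Given the learner's output $\hat q$, let $\hat\phi(y)$ be the number
$$\theta^{-1}(K')^{d-1}\sum_a\omega(a)\,\hat q(y,a),$$
clipped to $[-1,1]$, where $a$ ranges over the $K'$ chosen tokens. With $p_\xi$ in place of $\hat q$, this expression equals $\sin f_\xi(y)$. So $\mathrm{TV}(\hat q,p_\xi)\le\epsilon$ implies $\mathbb E_y|\hat\phi-\sin f_\xi|\le2\epsilon/\theta=0.1$. If $\xi$ is also typical, then
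$$\mathbb E_y[\hat\phi\,\sin f_\xi]\ge0.2.\tag{8}$$
Hence (8) holds with probability at least $\frac34\cdot\frac23=\frac12$.

**The correlation needs many samples.** Suppose the learner's $n$ samples were instead drawn from $u$. Then $\hat\phi$ would be independent of $\xi$. For fixed $\hat\phi$, the left side of (8) is odd in $\xi$ and $J^{-1/2}$-Lipschitz. By Lemma E.4, the event (8) would have probability at most $e^{-J/50}$.

Since $p_\xi^{\otimes n}\le(1+\theta)^nu^{\otimes n}$ pointwise, we conclude that $\frac12\le e^{n/2}e^{-J/50}$. Therefore $n\ge J/25-2\ge J/400\ge(Kd/s)^r$. ∎

### C.2 The Proof of Proposition 5.1

For a denoiser $\mu$, let $\mu^\sigma$ be the law of one-token-at-a-time generation in the order $\sigma$, and let $\bar\mu=\mathbb E_\sigma\mu^\sigma$. The excess loss equals $\mathbb E_\sigma\mathrm{KL}(q_*\|\mu^\sigma)\ge\mathrm{KL}(q_*\|\bar\mu)$.

Let $J=\lfloor2^{d/2}\rfloor$. Draw $c_1,\dots,c_J$ independently and uniformly from $\{1,2\}^d$, fix a sequence $c_0$, and set
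$$q_*=\Big(1-\frac1d\Big)\delta_{c_0}+\frac1{dJ}\sum_{j=1}^J\delta_{c_j}.$$
Then $\mathrm{DTC}(q_*)\le H(q_*)\le\frac12\ln2+o(1)$.

Give the learner the index of each sample as well. It sees at most $J/10$ indices. Conditionally on its view, each unseen $c_j$ is uniform, so $\bar\mu(c_j)>2^{-0.9d}$ with probability at most $2^{-0.1d}$. By Markov's inequality, with probability $1-o(1)$ at least $0.8J$ indices satisfy $\bar\mu(c_j)\le2^{-0.9d}$. In that case
$$\mathrm{KL}(q_*\|\bar\mu)\ge0.72\ln2-H(q_*)\ge0.22\ln2-o(1)>1/10.\qquad∎$$

## Appendix D. Parallel Inference Analysis

### D.1 The Proof of Theorem 5.2

The number of evaluations is $|R|$, and $\mathbb E|R|=\sum_{r<d}B/(r+B)\le1+B\ln(1+d/B)$.

**The schedule.** The set $R$ always contains $0$. Let $\tau(m)=\max\{r\in R:r\le m\}$. For $1\le j\le d$, put
$$c_j=\sum_{m=j}^{d-1}\mathbb P(\tau(m)<j).$$
Then $c_d=0$ and $c_j=\frac j{j+B}(1+c_{j+1})$ for $j<d$. Backward induction gives the first bound below, and the second follows from it:
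$$c_j\le\frac j{B-1},\qquad \sum_{m=r}^{d-1}\mathbb P(\tau(m)=r)=\frac B{r+B}(1+c_{r+1})\le2.\tag{9}$$

**Splitting the error.** Let $X\sim p$ be independent of $(\sigma,R)$, and write $i_m=\sigma(m+1)$. Define
$$e_r(i)=h^2\big(p_i(\cdot\mid X_{S_r}),\,q_i(\cdot\mid X_{S_r})\big),$$
$$T_1=\sum_{m=0}^{d-1}h^2\big(p_{i_m}(\cdot\mid X_{S_m}),\,p_{i_m}(\cdot\mid X_{S_{\tau(m)}})\big),\qquad T_2=\sum_{m=0}^{d-1}e_{\tau(m)}(i_m).$$
For fixed $(\sigma,R)$, apply the first inequality of Lemma E.2 to $p$ and the sampler's law, both read in the order $\sigma$. The triangle inequality and convexity of $h^2$ give
$$h^2(p,q^{\rm out})\le8\,\mathbb E\min\{1,2T_1+2T_2\}\le16\,\mathbb ET_1+16\,\mathbb E\min\{1,T_2\}.\tag{10}$$

**The parallelization error.** By $h^2\le\mathrm{KL}$, (9) and (1),
$$\mathbb ET_1\le\sum_m\mathbb E\big[g(\tau(m))-g(m)\big]=\sum_{j=1}^{d-1}c_j\big(g(j-1)-g(j)\big)\le\frac{\mathrm{DTC}(p)}{B-1}.$$

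**The model error.** Let $\bar e_r$ be the average of $e_r(i)$ over $i\notin S_r$, and let $\bar T=\sum_{r<d}\bar e_r$. Consider the sequence of pairs $(\sigma(j),X_{\sigma(j)})$, once with $X\sim p$ and once with $X\sim q$. These two laws are at Hellinger distance $h(p,q)$, and their one-step squared distances are the $\bar e_r$. Lemma E.2 therefore gives $\mathbb E\min\{1,\bar T\}\le12h^2(p,q)$.

Let $I_r=\mathbf 1[\bar e_0+\dots+\bar e_r\le1]$. Then
$$\min\{1,T_2\}\le\mathbf 1[\bar T>1]+\sum_mI_{\tau(m)}\,e_{\tau(m)}(i_m).$$
The first $r$ pairs determine $I_r$ and the function $e_r$. Given those pairs, $i_m$ is uniform outside $S_r$ for every $m\ge r$. Since $R$ is independent of $(\sigma,X)$, (9) yields
$$\mathbb E\min\{1,T_2\}\le\mathbb P(\bar T>1)+2\,\mathbb E\sum_rI_r\bar e_r\le3\,\mathbb E\min\{1,\bar T\}\le36\,h^2(p,q).$$
Substituting into (10) gives $h^2(p,q^{\rm out})\le16\,\mathrm{DTC}(p)/(B-1)+576\,h^2(p,q)$. ∎

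## Appendix E. Technical Lemmas

The first two lemmas are discrete forms of known properties of the Hellinger process; see [17] and, for a related chain rule, [18]. We include proofs.

Let $P,Q$ be laws of a sequence $y=(y_1,\dots,y_k)$ over a finite set, with $P\ll Q$. For $y$ in the support of $P$, write $P_j=P(\cdot\mid y_{<j})$ and $Q_j=Q(\cdot\mid y_{<j})$, and put
$$\Pi(y)=\prod_j\rho(P_j,Q_j)\in(0,1],\qquad T(y)=\sum_jh^2(P_j,Q_j).$$

**Lemma E.1.** *The function $G=\sqrt{PQ}/\Pi$ is a probability distribution on the support of $P$.*

*Proof.* It is the product of the transition kernels $\sqrt{P_jQ_j}/\rho(P_j,Q_j)$. ∎

**Lemma E.2.** $\ \frac18h^2(P,Q)\le\mathbb E_P\min\{1,T\}\le12\,h^2(P,Q)$.

*Proof.* Write $h=h(P,Q)$. For the first inequality, let $\Lambda_j=Q(y_{\le j})/P(y_{\le j})$ and $f_j=1/(1+\Lambda_j)\in[0,1]$. With $\Lambda=\Lambda_{j-1}$, a direct calculation using $\sum_a(P_j(a)-Q_j(a))=0$ gives
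$$\mathbb E_P[f_j-f_{j-1}\mid y_{<j}]=\Big(\frac\Lambda{1+\Lambda}\Big)^2\sum_{a:Q_j(a)>0}\frac{(P_j(a)-Q_j(a))^2}{P_j(a)+\Lambda Q_j(a)}\le h^2(P_j,Q_j).$$
The inequality uses $(\sqrt x+\sqrt{x'})^2\le(1+1/\Lambda)(x+\Lambda x')$. Treating the whole sequence as one step, the same identity gives
$$\mathbb E_P[f_k-f_0]=\frac14\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}\ge\frac{h^2}4.$$
Let $I_j$ indicate that the first $j$ terms of $T$ sum to at most $1$. It is a function of $y_{<j}$. The increments $f_j-f_{j-1}$ with $I_j=1$ have total expectation at most $\mathbb E_P\min\{1,T\}$. Those with $I_j=0$ telescope to at most $\mathbf 1[T>1]$. Hence $h^2/4\le2\,\mathbb E_P\min\{1,T\}$.

For the second inequality, Lemma E.1 gives $\mathbb E_G[1-\Pi]=1-\rho(P,Q)=h^2/2$. Since $G\ge\sqrt{PQ}$, Jensen's inequality gives
$$\rho(P,G)\ge\mathbb E_Q(P/Q)^{3/4}\ge\rho(P,Q)^{3/2},$$
so $h^2(P,G)\le\frac32h^2$. By the triangle inequality in $\ell_2$,
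$$\sqrt{\mathbb E_P[1-\Pi]}\le\sqrt{\mathbb E_G[1-\Pi]}+h(P,G)\le2h.$$
Finally, $1-\Pi\ge1-e^{-T/2}\ge\frac13\min\{1,T\}$. ∎

**Lemma E.3 (Uniform convergence [5, 10, 26]).** *There is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be a real vector space of functions of dimension at most $W$, where $W\ge1$. The sets $\{f>0\}$, $f\in\mathcal F$, have VC dimension at most $W$. Given $n\ge C_0\alpha^{-2}(W+\ln(1/\beta))$ independent samples, with probability at least $1-\beta$ all their empirical probabilities are within $\alpha$ of the true ones.*

**Lemma E.4 (Gaussian concentration [4, Theorem 5.6]).** *If $\xi$ is a standard Gaussian vector and $\Phi$ is $\lambda$-Lipschitz, then $\mathbb P\big(\Phi(\xi)-\mathbb E\Phi(\xi)\ge x\big)\le e^{-x^2/(2\lambda^2)}$ for all $x>0$.*
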